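\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Xb}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cs}{\mathrm{CS}}
\newcommand{\smv}{\mathrm{SMV}}
\newcommand{\solar}{\mathrm{SOLAR}}
\newcommand{\sol}{\mathrm{SOL}}
\newcommand{\soliid}{\mathrm{SOL}_{\mathrm{iid}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Universal Regression with Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchard and Jaillet proved that in metric-valued regression with a bounded loss and adversarial responses, the learnable instance processes form one of two classes, $\smv$ or the smaller $\cs$, depending on the value space. We ask how far the adversary can be weakened before the answer changes. Our responses are an unknown function of the instance and of a stationary ergodic noise. For i.i.d.\ noise we characterize the learnable processes in every bounded separable value space, and the answer differs from the adversarial one. Distribution functions under the Kolmogorov distance can be learned on all of $\smv$ with i.i.d.\ noise, but only on $\cs$ against an adversary. The positive result extends to every $\beta$-mixing noise, with no condition on the rate. We then prove lower bounds for other noises. A first-order autoregression with Bernoulli innovations is exactly as hard as an adversary in every bounded value space. Reversible Markov noise with arbitrarily small maximal correlation can be strictly harder than i.i.d.\ noise. Finally, the dichotomy itself fails for Markov noise: the learnable class can lie strictly between $\cs$ and $\smv$.
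\end{abstract}

\section{Introduction}

\subsection{Motivation and background}
In online metric-valued regression, a learner is shown an instance $X_t$, predicts a point $\hat Y_t$ of a metric space $\Y$, and then sees the response $Y_t$. It is consistent if its average loss is asymptotically no larger than that of any fixed measurable predictor. Blanchard and Jaillet \cite{BJ23} identified the instance processes on which consistency can be guaranteed against adversarial responses. For bounded losses, their answer depends on a property of $\Y$ called F-TiME. When it holds, the learnable class is $\smv$, as for noiseless responses. When it fails, the class shrinks to $\cs$. A typical process lost in this case is $X_t=\lceil\sqrt t\rceil$, which keeps presenting new instances but repeats each one more and more often.

The impossibility proof in \cite{BJ23} uses responses that are chosen as a function of time. In a statistical model, the mechanism producing the responses stays fixed:
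\begin{equation}\label{eq:model}
Y_t=g(X_t,\xi_t),
\end{equation}
where $g$ is unknown and $\xi$ is a stationary noise. We study for which noises the lower bound of \cite{BJ23} survives in this model, and for which it can be overcome.

\subsection{Related works in universal learning}
Hanneke \cite{Han21} initiated the search for minimal assumptions on the instance process and introduced both classes. Blanchard \cite{Bla22} proved that noiseless responses can be learned on all of $\smv$. On $\cs$, Hanneke treated independent noise \cite{Han21} and then arbitrary responses \cite{Han22}. To our knowledge, the best result for noisy metric-valued responses outside $\cs$ is still that of \cite{BJ23}. When F-TiME fails, it does not decide whether independent noise can be learned on any process outside $\cs$.

For i.i.d.\ pairs $(X_t,Y_t)$, general metric losses are studied in \cite{TK22,THK26}. Such instance processes belong to $\cs$, so our question does not arise there. Stationary and adversarial rewards have been separated for contextual bandits \cite{BHJ22,BHJ23}. That separation comes from the need to explore, whereas we have full feedback.

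\subsection{Related works on dependent data and online learning}
Uniform laws of large numbers pass from i.i.d.\ to $\beta$-mixing samples \cite{ND93}. They pass to all ergodic samples for VC classes \cite{AN10}, but not for general classes \cite{Nob95}. These results do not answer our question, because we do not assume uniform convergence and our lower bounds must apply to every learning rule.

Thresholds are the classical class that is learnable in batch but not online \cite{Lit88}, and our Kolmogorov example realizes this phenomenon with a metric loss. With infinitely many labels, even smoothed online learning can be harder than batch learning \cite{RST24}. Our construction in Section~\ref{sec:confined} borrows two further ideas: secret sharing among labels, used for a different separation in \cite{JAD25}, and covering relations of the kind found in monotone compression \cite{BHM19}. An additional difficulty here is that every prediction available to the learner is also a competitor.

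\subsection{Contributions}

\subsubsection{Independent noise}
We show that under i.i.d.\ noise the learnable class is again $\smv$ or $\cs$, and that one rule learns the whole class. The deciding property, F-SaME, is strictly weaker than F-TiME. The two are separated by a standard value space, the continuous distribution functions with the Kolmogorov distance. Hence the lower bound of \cite{BJ23} cannot be strengthened to independent noise.

\subsubsection{Dependent noise}
We then study how much dependence restores the lower bound.
\begin{itemize}
\item Under F-SaME, one rule learns all of $\smv$ for every \emph{regular} noise. This includes all $\beta$-mixing noises and all countably valued noises.
\item For an irrational rotation or a Bernoulli autoregression, the learnable class equals the adversarial one in every bounded value space. This strengthens \cite[Theorem 5.8]{BJ23}.
\item Every \emph{confined} noise is strictly harder than i.i.d.\ noise on some value space. Such a noise can be $\rho$-mixing at any geometric rate. It can also produce a class strictly between $\cs$ and $\smv$.
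\item If one also allows competitors restricted to a subset of $\Y$, regularity is necessary and sufficient for a Markov noise to be as easy as i.i.d.\ noise.
\end{itemize}
We treat only bounded losses, and we do not classify all stationary noises.

\subsection{Organization of the paper}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:rule} builds the learning rule. Section~\ref{sec:cs} gives the lower bounds that hold everywhere outside $\cs$. Section~\ref{sec:ks} treats the Kolmogorov distance, and Section~\ref{sec:confined} treats confined noise. Section~\ref{sec:open} lists open questions. Complete proofs are in the appendix.

\section{Formal setup}\label{sec:setup}

\subsection{Instance and value spaces}
The instance space $\X$ is an infinite separable metric space. A \emph{value space} is a separable metric space $(\Y,\rho)$ with at least two points and diameter at most $1$. The loss is $\ell=\rho^\alpha$ for a fixed $\alpha\ge1$, and is $\alpha$-Lipschitz in each argument. Total variation distance is $\sup_B|P(B)-Q(B)|$.

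\subsection{Stationary noise}
A \emph{noise} is a stationary ergodic process $\xi=(\xi_t)_{t\in\mathbb Z}$ on a standard Borel space, independent of the instance process $\Xb=(X_t)_{t\ge1}$. By a Borel embedding, we may assume that it takes values in $[0,1]$. We write $\mu$ for the law of $\xi_0$ and $\mu_s$ for the law of $(\xi_0,\xi_s)$. A \emph{mechanism} is a measurable map $g:\X\times[0,1]\to\Y$, and responses follow \eqref{eq:model}.

By \emph{i.i.d.\ noise} we mean independent uniform variables. For complete $\Y$, this noise produces exactly the responses that are independent given $\Xb$, with laws $P(\cdot\mid X_t)$ for some kernel $P$.

\subsection{Universal consistency}
A learning rule computes $\hat Y_t$ measurably from $(X_s,Y_s)_{s<t}$, $X_t$ and a private random seed. It is \emph{universally consistent} under $(\Xb,\xi)$ if for every mechanism $g$ and every measurable $f:\X\to\Y$,
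\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\bigl(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\bigr)\le0\quad\text{almost surely.}
\]
Let $\sol(\xi)$ be the class of processes $\Xb$ admitting such a rule, which may depend on the laws of $\Xb$ and $\xi$. We write $\soliid$ for i.i.d.\ noise, and $\solar$ for the corresponding class with adversarial responses \cite{BJ23}. A rule is \emph{optimistically universal} if it works on the whole learnable class.

The data do not depend on the seed. Thus, by Fatou's lemma and Hoeffding's inequality, redrawing the seed at every step preserves consistency, and it does not matter whether randomness is reused.

\subsection{Known results}

\head{Condition CS:} For all measurable sets $A_k\downarrow\emptyset$, we have $\E\bigl[\limsup_T\frac1T\sum_{t\le T}\one_{A_k}(X_t)\bigr]\to0$.

\head{Condition SMV:} For every countable measurable partition of $\X$, almost surely $X_1,\dots,X_T$ meet $o(T)$ of its parts.

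\head{Property F-TiME:} For every $\eta>0$ there are a horizon $H$ and a randomized online rule, without instances, such that for all $y_1,\dots,y_H,a\in\Y$,
\[
\frac1H\sum_{i=1}^H\E\bigl[\ell(\hat y_i,y_i)-\ell(a,y_i)\bigr]\le\eta.
\]

We use the following results from the learning literature.
\begin{enumerate}
\item[(K1)] $\solar=\smv$ if F-TiME holds, and $\solar=\cs$ otherwise. In both cases there is an optimistically universal rule \cite[Corollary 3.5]{BJ23}.
\item[(K2)] Outside $\smv$, even noiseless responses cannot be learned universally \cite{Han21}.
\item[(K3)] The 2C1NN rule assigns to each time $t\ge2$ with a new instance a representative $\phi(t)<t$, determined by $X_1,\dots,X_t$. Each time is a representative at most twice. If $\Xb\in\smv$ and $\psi:\X\to\mathbb N$ is measurable, then almost surely only $o(T)$ such times $t\le T$ have $\psi(X_t)\ne\psi(X_{\phi(t)})$. See \cite{Bla22}, or \cite[Theorem 4.1]{BJ23} with $\delta=1$.
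\item[(K4)] With $N$ experts, $m$ rounds and losses in $[0,1]$, Hedge has expected regret at most $\sqrt{m\ln N/2}$ \cite{CL06}. Countably many rules can be combined into one whose total loss exceeds that of each of them by at most $o(T)$, almost surely. See the proof of \cite[Lemma 4.2]{BJ23}.
\end{enumerate}
By (K1) and (K2), every noise satisfies
\begin{equation}\label{eq:sandwich}
\cs\subset\solar\subset\sol(\xi)\subset\smv.
\end{equation}

\section{Main results}\label{sec:main}

For independent noise, the relevant property is finite-sample mean estimation.

\head{Property F-SaME:} For every $\eta>0$ there are $k\ge1$ and a randomized estimator $A:\Y^k\to\Y$ such that for every finitely supported law $P$ and every $a\in\Y$,
\[
\E\,\ell(A(Y_1,\dots,Y_k),Y_0)\le\E\,\ell(a,Y_0)+\eta,\qquad Y_0,\dots,Y_k\text{ i.i.d.\ with law }P.
\]
Both sides are continuous in $P$ for total variation, so the inequality extends to countably supported laws.

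\begin{theorem}\label{thm:iid}
If $(\Y,\ell)$ satisfies F-SaME, then $\soliid=\smv$. Otherwise $\soliid=\cs$. In both cases there is an optimistically universal rule.
\end{theorem}

F-TiME implies F-SaME by online-to-batch conversion. The converse is false.

\begin{theorem}\label{thm:ks}
Let $\Y$ be the set of continuous nondecreasing functions $F:[0,1]\to[0,1]$ with $F(0)=0$ and $F(1)=1$, and let $\rho(F,G)=\|F-G\|_\infty$. For every $\alpha\ge1$,
\[
\soliid=\smv\qquad\text{and}\qquad\solar=\cs.
\]
\end{theorem}

The positive half of Theorem~\ref{thm:iid} needs much less than independence.

\head{Regular noise:} Let $s_q$ be the expected mass of the $\mu$-singular part of the conditional law of $\xi_0$ given $(\xi_t)_{t\le-q}$. The noise is \emph{regular} if $s_q\to0$.

\medskip
Since $s_q$ is at most the $\beta$-mixing coefficient at lag $q$, every $\beta$-mixing noise is regular. So is every countably valued noise, and every real Gaussian noise with positive prediction error, including those with long memory.

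\begin{theorem}\label{thm:regular}
If $(\Y,\ell)$ satisfies F-SaME, there is one rule that is universally consistent under $(\Xb,\xi)$ for every $\Xb\in\smv$ and every regular noise $\xi$.
\end{theorem}

We turn to lower bounds for dependent noise.

\head{Deterministic noise:} The law $\mu$ has no atoms, and one of $\xi_0,\xi_1$ is almost surely a measurable function of the other.

\medskip
One example is the rotation $\xi_{t+1}=\xi_t+\theta\bmod1$ with $\theta$ irrational. Another is the autoregression $\xi_{t+1}=(\xi_t+b_{t+1})/2$ with independent fair bits $b_t$ \cite{And84}, which is deterministic backwards in time.

\begin{theorem}\label{thm:det}
For every deterministic noise $\xi$ and every value space, $\sol(\xi)=\solar$.
\end{theorem}

So for the space of Theorem~\ref{thm:ks}, the autoregression with coefficient $1/2$ gives $\smv$ with Gaussian innovations and $\cs$ with Bernoulli innovations. The next condition is compatible with very strong decorrelation.

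\head{Confined noise:} There is a Borel equivalence relation $E$ with $\mu_1(E)=1$ and $(\mu\otimes\mu)(E)=0$.

\begin{theorem}\label{thm:confined}
For every confined noise $\xi$ there is a countable value space on which $\soliid=\smv$ but $\sol(\xi)\ne\smv$.
\end{theorem}

Random walks along the orbits of a countable group, with an atomless stationary law, are confined. They show that $\beta$-mixing cannot be replaced by $\rho$-mixing or strong mixing in Theorem~\ref{thm:regular}, and that the dichotomy (K1) does not extend to every noise.

\begin{corollary}\label{cor:third}
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there are a reversible Markov noise, with maximal correlation at most $\epsilon^s$ at each lag $s$, and a value space on which $\sol(\xi)\ne\smv=\soliid$.
\item[(ii)] There are a reversible Markov noise and a value space on which $\cs\subsetneq\sol(\xi)\subsetneq\smv$.
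\end{enumerate}
\end{corollary}

In a slightly larger framework we obtain an exact threshold. Given a nonempty \emph{benchmark set} $\Y_0\subset\Y$, define consistency and F-SaME \emph{relative to} $\Y_0$ by restricting $f$ and $a$ to take values in $\Y_0$. Predictions and responses remain unrestricted.

\begin{theorem}\label{thm:markov}
For a Markov noise $\xi$, the following are equivalent.
\begin{enumerate}
\item[(i)] The noise is regular.
\item[(ii)] For every value space and benchmark set satisfying relative F-SaME, every $\Xb\in\smv$ admits a relatively universally consistent rule under $\xi$.
\end{enumerate}
\end{theorem}

For Markov chains, regularity is the measure-theoretic form of Harris recurrence \cite{Fog69}. Table~\ref{tab} summarizes the unrestricted setting.

\begin{table}[h]
\centering
\caption{Learnable instance processes for bounded losses.}\label{tab}
\begin{tabular}{|l|c|c|c|l|}
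\hline
Responses & F-TiME & F-SaME only & Neither & Reference\\
\hline
Noiseless & $\smv$ & $\smv$ & $\smv$ & \cite{Bla22}\\
I.i.d.\ noise & $\smv$ & $\smv$ & $\cs$ & Theorem~\ref{thm:iid}\\
Regular noise & $\smv$ & $\smv$ & depends on $\xi$ & Theorem~\ref{thm:regular}\\
Confined noise & $\smv$ & can be a third class & not determined & Corollary~\ref{cor:third}\\
Deterministic noise & $\smv$ & $\cs$ & $\cs$ & Theorem~\ref{thm:det}\\
Adversarial & $\smv$ & $\cs$ & $\cs$ & \cite{BJ23}\\
\hline
\end{tabular}
\end{table}

\section{A learning rule for regular noise}\label{sec:rule}

As in \cite{BJ23}, we group times using a nearest-neighbor tree and solve a mean estimation problem in each group. A greedy net in the 2C1NN tree replaces their randomized $(1+\delta)$C1NN construction.

\begin{lemma}\label{lem:blocks}
Fix $n,q\ge1$ and $\eta>0$. There is a procedure that assigns each time $t$ to a block, using only $X_1,\dots,X_t$. Each block has at most $n$ times, all congruent modulo $q$. Call a block complete once it has $n$ times.
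\begin{enumerate}
\item[(i)] For large $T$, at most $\eta T$ times $t\le T$ lie in blocks that are incomplete at time $T$.
\item[(ii)] If $\Xb\in\smv$ and $\psi:\X\to\mathbb N$ is measurable, then almost surely $\psi(X_t)$ is constant on all but $o(T)$ of the blocks completed by time $T$.
\end{enumerate}
\end{lemma}

A regular noise need not be close to i.i.d.\ along a block. However, a version of Berbee's coupling \cite{Ber79} makes it close to conditionally independent.

\begin{lemma}\label{lem:coupling}
Let $\xi$ be regular. There is a stationary ergodic sequence $\mathbf h=(h_t)$ of probability densities in $L^1(\mu)$, determined by $\xi$, with the following property. For every $\delta>0$ there are $q\ge1$ and variables $\xi'_t$, built from $\xi$ and independent randomness, such that:
\begin{enumerate}
\item[(i)] given $\mathbf h$, the $\xi'_t$ in each residue class modulo $q$ are independent, with laws $h_t\mu$;
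\item[(ii)] almost surely, $\{t\ge1:\xi'_t\ne\xi_t\}$ has density at most $\delta$.
\end{enumerate}
\end{lemma}

Most of the $h_t$ lie near one of finitely many densities. We therefore need to learn independent responses of finitely many hidden types, arriving in any order. To do so, we apply $A$ to all past subsamples and run Hedge on the outputs. A similar enumeration reduces agnostic to realizable learning in \cite{HKLM22}.

\begin{lemma}\label{lem:types}
Let $k$ and $A$ satisfy F-SaME at accuracy $\eta$, and let $r\ge1$. There are $n$ and a randomized online rule for $n$ rounds with the following property. Let $Y_1,\dots,Y_n$ be independent and countably valued. Suppose that for all but $b$ indices $i$, the law of $Y_i$ is within total variation $\eta/k$ of one of $r$ countably supported laws. Then for every $a\in\Y$,
\[
\E\sum_{i=1}^n\bigl(\ell(\hat Y_i,Y_i)-\ell(a,Y_i)\bigr)\le7\eta n+b.
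\]
\end{lemma}

For each rational $\eta\in(0,1)$ and all integers $r,q\ge1$, define a rule as follows.
\begin{enumerate}
\item Round the responses by a measurable, countably valued map $\pi:\Y\to\Y$ with $\rho(\pi(y),y)\le\eta$.
\item Take $n$ from Lemma~\ref{lem:types}, and form blocks by Lemma~\ref{lem:blocks} with parameters $n,q,\eta$.
\item In each block, run an independent copy of the rule of Lemma~\ref{lem:types} on the rounded responses.
\end{enumerate}
The rule of Theorem~\ref{thm:regular} combines this countable family by (K4).

\head{Proof sketch.} After rounding, the maps $g(x,\cdot)$ lie in a space that is separable for the probability of disagreement. They are therefore nearly identical within most blocks, and so are the values $f(x)$. Lemma~\ref{lem:types} applies in those blocks to the coupled noise. We choose $q$ after $n$, so that the coupling succeeds on the whole of most blocks.

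\section{Lower bounds outside CS}\label{sec:cs}

The negative half of Theorem~\ref{thm:iid} and Theorem~\ref{thm:det} use the same reduction, adapted from \cite[Theorem 5.8]{BJ23}. There, the adversary makes a region of $\X$ noiseless once it has been used. A fixed mechanism cannot do this, so we choose regions that are rarely revisited at the times that matter.

\begin{lemma}\label{lem:bursts}
If $\Xb\notin\cs$, there is $\gamma>0$ such that the following holds for every $\theta\in(0,\gamma]$. There are disjoint measurable sets $B_p$, integers $0=t_0<t_1<\cdots$, and times $T_p\in(t_{p-1},t_p]$ determined by $\Xb$, such that the measures $m_p(B)=\E\bigl[\frac1{T_p}\sum_{t\le T_p}\one_B(X_t)\bigr]$ satisfy
\[
m_p(B_p)\ge\gamma,\qquad m_p\Bigl(\bigcup_{j<p}B_j\Bigr)\le\theta,\qquad
\Pb\Bigl(\exists t\le t_p:X_t\in\bigcup_{j>p}B_j\Bigr)\le\theta.
\]
\end{lemma}

A deterministic noise also provides a clock that the mechanism can read.

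\begin{lemma}\label{lem:clock}
If $\xi$ is deterministic, then for all $H\ge1$ and $\delta>0$ there is a measurable $\tau:[0,1]\to\mathbb Z/H\mathbb Z$ with $\Pb(\tau(\xi_1)\ne\tau(\xi_0)+1)\le\delta$.
\end{lemma}

\head{Proof sketch of the lower bounds.} A regression rule, observed at a random visit to $B_p$, is a mean estimator with a bounded sample. If F-SaME fails, some law defeats this estimator, and we use that law on $B_p$. If F-TiME fails and the noise is deterministic, we use the clock to play a hard sequence on $B_p$ instead.

\section{Distribution-valued responses}\label{sec:ks}

We describe the adversary for Theorem~\ref{thm:ks}. Let $U_J$ be the distribution function of the uniform law on an interval $J$. Put $L=[0,\frac13]$, $J_0=[\frac13,\frac23]$ and $R=[\frac23,1]$. At round $t$, cut $J_{t-1}$ into quarters $J^1,\dots,J^4$, from left to right. Then choose, by a fair coin,
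\begin{equation}\label{eq:adv}
(y_t,J_t)=\bigl(\tfrac12U_L+\tfrac12U_{J^2},\,J^1\bigr)
\qquad\text{or}\qquad
(y_t,J_t)=\bigl(\tfrac12U_{J^3}+\tfrac12U_R,\,J^4\bigr).
\end{equation}

\head{Proof sketch.} The two candidates for $y_t$ are at distance $1$, so every prediction is at expected distance at least $1/2$. After $H$ rounds, a single distribution function is within $1/4$ of all the responses. Hence F-TiME fails. On the other hand, $\rho(G,\cdot)$ is approximately determined by a bounded number of quantiles of $G$. Each quantile acts on a sample like a threshold, which gives uniform convergence and F-SaME.

\medskip
The third kind of value space in Table~\ref{tab} also exists. In the ball of radius $1/2$ of $c_0$, with unit vectors $e_i$, take $Y=\sigma_Ie_I/2$, where $I$ is uniform on $\{1,\dots,N\}$ and the signs $\sigma_i$ are drawn once at random. The point $\sum_i\sigma_ie_i/4$ has loss $4^{-\alpha}$. An estimator with $k$ samples has average loss at least $(1-k/N)2^{-\alpha}$. Letting $N\to\infty$ shows that F-SaME fails.

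\section{Lower bounds for confined noise}\label{sec:confined}

A noise with a spectral gap has no clock as in Lemma~\ref{lem:clock}. We show that the order of time can still be read from \emph{pairs} of noise values, and build a value space in which this order matters.

\subsection{Reading time from pairs}
In a finite metric space $(Z,d)$, say that a pair $\{u,v\}$ of distinct points \emph{covers} a third point $z$ if
\[
\min\{d(z,u),d(z,v)\}\le d(u,v).
\]
Let $\Gamma(S)$ consist of $S$ and all points covered by a pair in $S$, and let $\Gamma^m$ be the $m$-th iterate of $\Gamma$. Among three distinct points, either member of a closest pair is covered by the other two points. Since $\Gamma$ is monotone and $S\subset\Gamma(S)$, it follows that
\begin{equation}\label{eq:two}
\text{in any finite list $(z_i)$, at most two indices satisfy } z_i\notin\Gamma(\{z_j:j\ne i\}).
\end{equation}
Thus a new i.i.d.\ point usually lies in $\Gamma$ of the earlier ones. For the noises below, the opposite holds along suitable times. Call a noise \emph{singular} if $\mu_s\perp\mu\otimes\mu$ for all $s\ge1$. Every confined noise is singular.

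\begin{lemma}\label{lem:times}
Let $n\ge2$. Suppose that either (a) $\xi$ is singular and $m=1$, or (b) $\xi$ is confined and $m=n$. There are a finite metric space $Z$, a measurable $\zeta:[0,1]\to Z$, and times $1=t_1<\dots<t_n$ with $t_j\equiv j\pmod n$, such that the points $z_j=\zeta(\xi_{t_j})$ satisfy
\[
\Pb\bigl(z_j\notin\Gamma^m(\{z_1,\dots,z_{j-1}\})\text{ for all }j\le n\bigr)\ge\tfrac56.
\]
\end{lemma}

\subsection{The value space}
We label the points of $Z$ so that a pair reveals information about the points it covers. Define vector spaces over $\mathbb F_2$ by
\[
V_0(u)=\mathbb F_2^2,\qquad
V_l(u)=V_{l-1}(u)\oplus\bigoplus_{(v,z):\ \{u,v\}\text{ covers }z}V_{l-1}(z).
\]
Projection onto the first summand is called \emph{truncation}. The truncation of a label to level $0$ is its \emph{secret}. A labeling $\Lambda$ of level $l$ assigns to each $u$ a label $\Lambda(u)\in V_l(u)$.

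Every labeling of level $0$ is \emph{valid}. A labeling of level $l\ge1$ is valid if its truncation $\Lambda'$ is valid and, whenever $\{u,v\}$ covers $z$,
\[
\Lambda(u)_{(v,z)}+\Lambda(v)_{(u,z)}=\Lambda'(z).
\]
We call the two terms on the left the \emph{shares} of $\Lambda'(z)$. The valid labelings of each level form a vector space.

\begin{lemma}\label{lem:shares}
\begin{enumerate}
\item[(i)] The values on $S$ of a valid labeling of level $l\ge1$ determine its truncation to level $l-1$ on $\Gamma(S)$.
\item[(ii)] Let $\Lambda$ be a uniformly random valid labeling of level $m$. If $z\notin\Gamma^m(S)$, the secret of $\Lambda(z)$ is uniform and independent of $\Lambda|_S$.
\end{enumerate}
\end{lemma}

Let $\xi$ be confined. For each $n\ge2$, take $Z_n$ and $\zeta_n$ from Lemma~\ref{lem:times}(b). The $n$-th \emph{piece} is the finite set consisting of:
\begin{itemize}
\item \emph{records} $(z,\lambda)$, with \emph{location} $z\in Z_n$ and label $\lambda\in V_n(z)$;
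\item \emph{guesses} $(l,U,\Lambda|_U)$, with $0\le l\le n$, $U\subset Z_n$, and $\Lambda$ a valid labeling of level $l$.
\end{itemize}
Such a guess \emph{matches} a record $(z,\lambda)$ of the same piece if $z\in U$ and $\lambda$ truncates to $\Lambda(z)$.

The space $\Y_\xi$ is the disjoint union of the pieces and one more point $o$. A guess of level $l$ in piece $n$ is at distance $1-\frac l{2n}$ from each record it matches. Every guess is at distance $\frac12$ from $o$. All other pairs of distinct points are at distance $1$. Nonzero distances lie in $[\frac12,1]$, so this is a metric.

\begin{lemma}\label{lem:same}
The space $\Y_\xi$ satisfies F-SaME.
\end{lemma}

The levels are needed because the learner's own guesses are also competitors. Each guess is learned by a guess of slightly lower level, at a cost that vanishes as $n$ grows.

\head{Proof sketch of Theorem~\ref{thm:confined}.} The translates of $\{t_1,\dots,t_n\}$ by multiples of $n$ tile the integers. We give each translate its own instance and its own random labeling. Letting $n$ grow produces a process in $\smv$. At most visits the secret is still hidden, so the learner pays at least $3/4$ on average. The guess formed by the entire labeling pays at most $1/2$.

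\section{Open research directions}\label{sec:open}

We do not know whether Theorem~\ref{thm:markov} holds when only $\Y_0=\Y$ is allowed. A test case is the singular chain made of infinitely many independent Gaussian autoregressions with a common nonzero coefficient. Corollary~\ref{cor:third} raises two further questions: which classes between $\cs$ and $\smv$ occur, and does each of them admit an optimistically universal rule?

\appendix

\section{Proofs of Section~\ref{sec:rule}}

\subsection{Proof of Lemma~\ref{lem:blocks}}
Join each time $t\ge2$ to the latest earlier occurrence of $X_t$ if there is one, and to $\phi(t)$ otherwise. This builds a tree online, with degrees at most $4$. Let $R=\lceil nq/\eta\rceil$. Assign $t$ to the oldest \emph{center} within tree distance $2R$. If there is none, make $t$ a center and assign it to itself. Split the times assigned to each center by residue modulo $q$, and cut each part chronologically into blocks of $n$ times.

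The balls of radius $R$ around the centers are disjoint. If there are at least two centers by time $T$, each ball contains at least $R$ times up to $T$, because the tree is connected. So there are at most $\max(1,T/R)$ centers. Each center has at most $q$ incomplete blocks, which gives (i) for $T\ge R$.

Call an edge bad if $\psi(X_\cdot)$ differs at its ends. By (K3), almost surely there are $o(T)$ bad edges up to time $T$. A time whose $\psi$-value differs from that of its center is within distance $2R$ of a bad edge. Since degrees are bounded, there are $o(T)$ such times. Every block on which $\psi$ is not constant contains one. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}
Let $\mathcal F_t=\sigma(\xi_s:s\le t)$, completed. Let $\nu_t^q$ be the conditional law of $\xi_t$ given $\mathcal F_{t-q}$. Let $h^q$ be the density of the absolutely continuous part of $\nu_0^q$. It is a random element of the separable space $L^1(\mu)$, with $\E\|h^q\|_1=1-s_q$.

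For $q'\ge q$ we have $\nu_0^{q'}=\E[\nu_0^q\mid\mathcal F_{-q'}]$. Hence $h^{q'}\ge\E[h^q\mid\mathcal F_{-q'}]$, and
\[
\E\bigl\|h^{q'}-\E[h^q\mid\mathcal F_{-q'}]\bigr\|_1\le s_q.
\]
For fixed $q$, the conditional expectations converge in mean as $q'\to\infty$. This is the reverse martingale theorem, which extends to $L^1(\mu)$-valued variables by approximation with simple ones. Since $s_q\to0$, the sequence $(h^{q'})$ is Cauchy in mean. Its limit $h_0$ is a probability density, measurable with respect to every $\mathcal F_s$. The expected total variation distance $\epsilon_q$ between $\nu_0^q$ and $h_0\mu$ tends to $0$. Define $h_t$ by shifting the noise. The whole sequence $\mathbf h$ is measurable with respect to every $\mathcal F_s$.

Choose $q$ with $\epsilon_q\le\delta$, and take independent uniform variables $W_t$. Using $\xi_t$ and $W_t$, draw $\xi'_t$ by the maximal coupling of $\nu_t^q$ and $h_t\mu$. Given $(\xi_s,W_s)_{s\le t-q}$, the variable $\xi'_t$ has law $h_t\mu$. This conditioning determines $\mathbf h$ and all $\xi'_s$ with $s\le t-q$, which proves (i). The process $(\xi_t,W_t)$ is ergodic, as the product of an ergodic process and an i.i.d.\ one. Since $\Pb(\xi'_0\ne\xi_0)=\epsilon_q$, the ergodic theorem gives (ii). \qed

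\subsection{Proof of Lemma~\ref{lem:types}}
Use $\lceil r/\eta\rceil$ epochs of length $m\ge k$, so that $n=m\lceil r/\eta\rceil$. At the start of each epoch, form a list containing one fixed point and the values $A(Y_{i_1},\dots,Y_{i_k})$ for all tuples of distinct earlier indices. Run Hedge on this list during the epoch. The list has at most $2n^k$ entries. By (K4), for large $m$ the expected regret of Hedge is at most $\eta m$ per epoch.

Let $Q_1,\dots,Q_r$ be the laws in the statement. Give each of the $n-b$ nonexceptional indices $i$ a type $j(i)$ such that the law of $Y_i$ is within $\eta/k$ of $Q_{j(i)}$. A type is \emph{known} in an epoch if it occurred at least $k$ times in earlier epochs. Each type occurs at most $k-1+m\le2m$ times while unknown. These indices and the exceptional ones number at most $2\eta n+b$.

Fix an epoch, and let $K$ be its set of indices of known type. If $K\ne\emptyset$, put $\bar Q=\frac1{|K|}\sum_{i\in K}Q_{j(i)}$. Draw $k$ types independently according to their frequencies in $K$, and select distinct earlier indices with these types by a fixed rule. The selected responses have joint law within $\eta$ of $\bar Q^{\otimes k}$. The corresponding list entry $\hat a$ therefore satisfies
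\[
\E\int\ell(\hat a,y)\,d\bar Q(y)\le\int\ell(a,y)\,d\bar Q(y)+2\eta.
\]
It is independent of the responses in the epoch, whose average law over $K$ is within $\eta$ of $\bar Q$. Thus $\E\sum_{i\in K}(\ell(\hat a,Y_i)-\ell(a,Y_i))\le4\eta|K|$. If $K=\emptyset$, let $\hat a$ be any entry.

Compare Hedge with $\hat a$ in each epoch, and charge $1$ for each index outside $K$. The total is at most $\eta n+4\eta n+2\eta n+b$. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}
Fix $\Xb\in\smv$, a regular noise $\xi$, a mechanism $g$, a measurable $f$, and a rational $\eta\in(0,1)$. Let $k$ be the sample size at accuracy $\eta$. By (K4), it suffices to find $r,q$ for which the rule with parameters $\eta,r,q$ has limiting excess loss at most $(11+3\alpha)\eta$, almost surely.

\emph{Parameters.} Since $L^1(\mu)$ is separable, there are probability densities $e_1,\dots,e_r$ such that $h_0\mu$ is within $\eta/(2k)$ of some $e_j\mu$ with probability at least $1-\eta$. Call $t$ \emph{exceptional} if this fails for $h_t$. Almost surely, exceptional times have density at most $\eta$. Take $n$ from Lemma~\ref{lem:types}. Then take $q$ and $\xi'$ from Lemma~\ref{lem:coupling} with $\delta=\eta/n$.

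\emph{The partition.} Write $g_x=\pi\circ g(x,\cdot)$ and $\mu^*=(e_1+\dots+e_r)\mu$. Consider the measurable maps from $[0,1]$ to the countable range of $\pi$, with the pseudometric $\mu^*(v\ne v')$. This space is separable. For each fixed $v$, the function $x\mapsto\mu^*(g_x\ne v)$ is measurable by Fubini's theorem. Hence there is a measurable $\psi:\X\to\mathbb N$ such that
\[
\psi(x)=\psi(x')\quad\Longrightarrow\quad
\mu^*(g_x\ne g_{x'})\le\frac{\eta}{2k}\ \text{ and }\ \rho(f(x),f(x'))\le\eta.
\]
Call a block \emph{good} if it is eventually complete and $\psi(X_t)$ is constant on it.

\emph{The coupled responses.} Condition on $\Xb$ and $\mathbf h$, which fixes the blocks and the exceptional times. Let $B$ be a good block with first time $s$. The variables $Y'_t=g_{X_t}(\xi'_t)$, $t\in B$, are independent. If $t$ is not exceptional, the law of $Y'_t$ is within $\eta/k$ of the image of some $e_j\mu$ under $g_{X_s}$. Let $R_B$ be the regret against $f(X_s)$ of the block's rule, run with its own seed on the $Y'_t$. By Lemma~\ref{lem:types}, $\E R_B$ is at most $7\eta n$ plus the number of exceptional times in $B$.

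Within a residue class modulo $q$, the $R_B$ are independent and bounded by $n$ in absolute value. Order them by completion time and apply the strong law in each class. Almost surely, the sum of $R_B$ over the good blocks completed by time $T$ is at most $8\eta T+o(T)$.

\emph{The actual responses.} We have $Y'_t=\pi(Y_t)$ unless $\xi'_t\ne\xi_t$. The completed blocks containing such a time cover at most $n\delta T+o(T)=\eta T+o(T)$ times. So replacing $Y'_t$ by $\pi(Y_t)$ adds at most $2\eta T+o(T)$ to the regret. Undoing the rounding and replacing $f(X_s)$ by $f(X_t)$ adds at most $3\alpha\eta T$. By Lemma~\ref{lem:blocks}, the times outside completed good blocks add at most $\eta T+o(T)$. The total is $(11+3\alpha)\eta T+o(T)$. \qed

\section{Proofs of Section~\ref{sec:cs}}

\subsection{Proof of Lemma~\ref{lem:bursts}}
There are sets $A_k\downarrow\emptyset$ and $\gamma>0$ such that the expectation in Condition CS is at least $3\gamma$ for all $k$. Start with $k_1=1$. Given $k_p$ and $t_{p-1}$, monotone convergence gives $t_p$ with
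\[
\E\max_{t_{p-1}<T\le t_p}\frac1T\sum_{t\le T}\one_{A_{k_p}}(X_t)\ge2\gamma.
\]
Let $T_p$ be the first maximizer. Choose $k_{p+1}>k_p$ so that $X_1,\dots,X_{t_p}$ meet $A_{k_{p+1}}$ with probability at most $\theta$. The sets $B_p=A_{k_p}\setminus A_{k_{p+1}}$ satisfy the first and third inequalities. Both inequalities persist along subsequences.

By a diagonal argument, there is an infinite set of indices $p$ along which $m_p(B_j)$ converges, for every $j$, to a limit $c_j$. We have $\sum_jc_j\le1$. Discard finitely many indices so that the remaining $c_j$ sum to at most $\theta/2$. Now select indices one at a time, each so large that $m_p$ gives mass at most $\theta$ to the union of the sets already selected. Relabel this subsequence. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}
The shift $S$ on noise paths is invertible and ergodic for an atomless measure. By Rokhlin's lemma \cite{Hal56}, there is a set $B$ such that $B,SB,\dots,S^{H-1}B$ are disjoint and have total measure at least $1-\delta/4$. Put $\tilde\tau=i$ on $S^iB$ and $\tilde\tau=0$ elsewhere. Whenever $\omega$ and $S\omega$ both lie in this tower, $\tilde\tau(S\omega)=\tilde\tau(\omega)+1$ modulo $H$. So this identity fails with probability at most $\delta/2$.

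Outside an event of probability $\delta/4$, the function $\tilde\tau$ agrees with a function of $\xi_{-L},\dots,\xi_L$ for some $L$. As the noise is deterministic, that function equals $\tau(\xi_s)$ for some measurable $\tau$ and some $s\in\{-L,L\}$. Thus $\Pb(\tau(\xi_{s+1})\ne\tau(\xi_s)+1)\le\delta$, and we conclude by stationarity. \qed

\subsection{Proof of Theorems~\ref{thm:iid} and~\ref{thm:det}}
By \eqref{eq:sandwich}, (K1) and Theorem~\ref{thm:regular}, it remains to show that no $\Xb\notin\cs$ is learnable in either of the following cases, where $\eta\in(0,1)$:
\begin{enumerate}
\item[(a)] the noise is i.i.d.\ and F-SaME fails at accuracy $\eta$;
\item[(b)] the noise is deterministic and F-TiME fails at accuracy $2\eta$.
\end{enumerate}
Fix a learning rule and a point $\bar y\in\Y$. Apply Lemma~\ref{lem:bursts} with $\theta=\eta\gamma/4$. Let $\Pi_p$ be the probability law on pairs $(\Xb,t)$ with density
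\[
\frac{\one[t\le T_p,\ X_t\in B_p]}{T_p\,m_p(B_p)}
\]
with respect to the product of the law of $\Xb$ and counting measure.

We choose measurable maps $g_p:[0,1]\to\Y$ and points $a_p$ recursively. Let $g^{(p)}(x,\cdot)=g_j$ and $f^{(p)}(x)=a_j$ for $x\in B_j$, $j\le p$, and let both equal $\bar y$ elsewhere. We will ensure that, under the mechanism $g^{(p)}$,
\begin{equation}\label{eq:stage}
\E_{(\Xb,t)\sim\Pi_p}\bigl[\ell(\hat Y_t,Y_t)-\ell(a_p,Y_t)\bigr]\ge\eta,
\end{equation}
where the expectation also averages over the noise and the seed.

\emph{Case (a).} Define an estimator on samples $(y_1,\dots,y_{t_p})$ as follows. It draws $(\Xb,t)\sim\Pi_p$, a noise path and a seed. At each time $s<t$ it gives the learning rule the response $y_s$ if $X_s\in B_p$, and $g^{(p-1)}(X_s,\xi_s)$ otherwise. It outputs $\hat Y_t$. Since F-SaME fails, this estimator has excess risk greater than $\eta$ for some finitely supported $P$ and some $a_p$. Let $g_p$ map the uniform law to $P$. The simulated history and a fresh sample from $P$ then have the same joint law as the true history and $Y_t$. This gives \eqref{eq:stage}.

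\emph{Case (b).} Choose $H,\delta$ with $t_p(\delta+1/H)\le\eta$, and take $\tau$ from Lemma~\ref{lem:clock}. Define an online rule for sequences $y_1,\dots,y_H$. At step $i$, it draws $(\Xb,t)\sim\Pi_p$, a noise path and a seed. It runs the simulation of case (a), except that at times $s<t$ with $X_s\in B_p$ it uses the response $y_{i-(t-s)}$, or $\bar y$ if this index is not positive. Since F-TiME fails, the average excess loss of this rule exceeds $2\eta$ for some $y_1,\dots,y_H$ and $a_p$.

Identify $\mathbb Z/H\mathbb Z$ with $\{1,\dots,H\}$. For a uniform offset $u$, set $g_p(z)=y_{\tau(z)+u}$. The index $i=\tau(\xi_t)+u$ is uniform and independent of $\Xb$, $t$, the noise and the seed, and $Y_t=y_i$. The true history equals the one simulated at step $i$, unless $i\le t_p$ or the clock fails at some step before $t_p$. This has probability at most $\eta$. So \eqref{eq:stage} holds on average over $u$, and we fix a value of $u$ for which it holds.

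\emph{Conclusion.} Under $(g^{(p)},f^{(p)})$, consider the expected average excess loss at time $T_p$. Visits to $B_p$ contribute at least $\eta\gamma$. Visits to earlier sets contribute at least $-\theta$. All other times contribute a nonnegative amount.

Let $(g,f)$ be the pointwise limit of $(g^{(p)},f^{(p)})$. Passing to this limit changes the first $t_p$ rounds with probability at most $\theta$, and so changes the expectation by at most $2\theta$. Thus under $(g,f)$ the expected average excess loss at $T_p$ is at least $\eta\gamma-3\theta=\eta\gamma/4$ for every $p$. Since $T_p\to\infty$ and losses are bounded, the reverse Fatou lemma shows that the limit superior is positive with positive probability. \qed

\section{Proofs of Section~\ref{sec:ks}}

\subsection{Proof of Theorem~\ref{thm:ks}}
By (K1) and Theorem~\ref{thm:iid}, it suffices to show that F-TiME fails and F-SaME holds.

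\emph{F-TiME fails.} Fix a horizon $H$ and draw the responses by \eqref{eq:adv}. At the midpoint of $J_{t-1}$, one candidate for $y_t$ equals $1$ and the other equals $0$. By the triangle inequality and convexity, every rule has expected loss at least $2^{-\alpha}$ at each round.

Let $G=\frac14U_L+\frac12U_{J_H}+\frac14U_R$. Suppose that round $t$ used the first option, so $J_H\subset J^1$. Then:
\begin{itemize}
\item on $L$, we have $y_t-G=\frac14U_L$;
\item from $\frac13$ to the right end of $J^1$, we have $y_t=\frac12$ and $G\in[\frac14,\frac34]$;
\item from there to $\frac23$, we have $G=\frac34$ and $y_t\in[\frac12,1]$;
\item on $R$, we have $y_t=1$ and $G\ge\frac34$.
\end{itemize}
Thus $\rho(G,y_t)\le\frac14$. The second option is symmetric under the isometry $F(x)\mapsto1-F(1-x)$. For every rule, some outcome of the coins therefore gives expected average excess loss at least $2^{-\alpha}-4^{-\alpha}$.

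\emph{F-SaME holds.} Fix $M\ge1$. For $G\in\Y$, choose $0=x_0<\dots<x_M=1$ with $G(x_i)=i/M$. By monotonicity, for every $F\in\Y$ the distance $\rho(G,F)$ is within $1/M$ of $\max_i|F(x_i)-i/M|$. It is therefore within $2/M$ of
\[
\frac1M\max_i\bigl|\lfloor MF(x_i)\rfloor-i\bigr|.
\]
Given $F_1,\dots,F_k$, the vector $(\lfloor MF_j(x)\rfloor)_{j\le k}$ is coordinatewise nondecreasing in $x$, so it takes at most $kM+1$ values. Hence every loss vector $(\ell(G,F_j))_{j\le k}$ is within $2\alpha/M$, in the sup norm, of a set of at most $(kM+1)^M$ vectors in $[0,1]^k$. For an i.i.d.\ sample from $P$, symmetrization and Massart's finite class lemma \cite[Chapter 26]{SB14} give
\[
\E\sup_G\Bigl(\int\ell(G,F)\,dP(F)-\frac1k\sum_{j\le k}\ell(G,F_j)\Bigr)
\le\frac{4\alpha}M+2\sqrt{\frac{2M\ln(kM+1)}k}.
\]
With $M=\lceil k^{1/3}\rceil$, this tends to $0$ uniformly in $P$. Let $A$ return the first element of a fixed dense sequence whose empirical risk is within $1/k$ of the infimum. Its expected excess risk is at most the displayed bound plus $1/k$. \qed

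\section{Proofs of Section~\ref{sec:confined}}

\subsection{Proof of Lemma~\ref{lem:times}}
Here ``null'' refers to $\mu\otimes\mu$. The law $\mu$ has no atoms: by Poincar\'e recurrence, an atom $z$ would give $\mu_s(\{(z,z)\})>0$ for some $s$, contradicting singularity. So the diagonal $C_1$ of $[0,1]^2$ is compact and null.

By ergodicity, $\frac1N\sum_{s\le N}\mu_s$ converges weakly to $\mu\otimes\mu$, as one checks on products of continuous functions. For a compact null set $C$, the portmanteau theorem gives $\frac1N\sum_{s\le N}\mu_s(C)\to0$. Therefore
\begin{equation}\label{eq:density}
\{s:\mu_s(C)>\delta\}\text{ has density zero for every }\delta>0.
\end{equation}

\emph{The times.} Let $\delta=1/(12n^2)$, $K=4^n$ and $t_1=1$. We construct times $t_j$ and compact symmetric null sets $C_1\subset\dots\subset C_n$, contained in $E$ in case (b). Suppose that step $j-1$ is done. In case (a), let $C^+_{j-1}=C_{j-1}$. In case (b), let $C^+_{j-1}$ be the $K^j$-fold composition of the relation $C_{j-1}$. This composition is compact, and it is null because it lies in the equivalence relation $E$.

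By \eqref{eq:density}, there is $t_j>t_{j-1}$ with $t_j\equiv j\pmod n$ and $\mu_{t_j-t_i}(C^+_{j-1})\le\delta$ for all $i<j$. Each $\mu_s$ is carried by a symmetric null set, namely $E$ in case (b). So inner regularity gives $C_j$ as required, with $\mu_{t_j-t_i}(C_j)\ge1-\delta$ for all $i<j$. By a union bound, with probability at least $11/12$,
\begin{equation}\label{eq:pairs}
(\xi_{t_i},\xi_{t_j})\in C_j\setminus C^+_{j-1}\qquad\text{for all }i<j.
\end{equation}

\emph{The metric.} Let $Z$ be a partition of $[0,1]$ into $N$ intervals of equal length, and let $\zeta$ send a point to its interval. For distinct $z,z'\in Z$, let $D(z,z')$ be the least $j\ge2$ such that $z\times z'$ meets $C_j$, or $n$ if there is none. In case (a), set $d=1+D/n$ on distinct points. This is a metric because its nonzero values lie in $[1,2]$. In case (b), let $d$ be the shortest-path metric for the edge lengths $K^D$.

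Fix $(u,u')\in C_j\setminus C^+_{j-1}$. We claim that for all large $N$, the distance $d(\zeta(u),\zeta(u'))$ equals $1+j/n$ in case (a) and $K^j$ in case (b). Since $u\ne u'$ and $C_{j-1}$ is closed, $D(\zeta(u),\zeta(u'))=j$ for large $N$. This settles case (a) and gives the upper bound in case (b).

Suppose that in case (b) the distance is smaller than $K^j$ for infinitely many $N$. Each such $N$ gives a path with fewer than $K^j$ edges, all with $D\le j-1$. Along a subsequence, these paths have a common number of edges and their intervals converge to points. The limit is a chain from $u$ to $u'$ with fewer than $K^j$ steps, each in $C_{j-1}$. As $C_{j-1}$ contains the diagonal, this gives $(u,u')\in C^+_{j-1}$, a contradiction.

By \eqref{eq:pairs} and the claim, for large $N$ the distances $d(z_i,z_j)$, $i<j$, all take the stated values with probability at least $5/6$. On this event, let $S=\{z_1,\dots,z_{j-1}\}$. If $j=1$, then $\Gamma^m(S)$ is empty, so assume $j\ge2$. Every point of $\Gamma(S)$ is within $\operatorname{diam}S$ of $S$. In case (a), $d(z_j,S)>\operatorname{diam}S$, so $z_j\notin\Gamma(S)$. In case (b), each application of $\Gamma$ at most triples the diameter. So $\Gamma^n(S)$ contains $S$ and has diameter at most $3^nK^{j-1}<K^j$, and it cannot contain $z_j$. \qed

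\subsection{Proof of Lemma~\ref{lem:shares}}
For (i), truncate the labels on $S$, and add the two shares for each covered point.

For (ii), fix $c\in\mathbb F_2^2$. For $l=0,\dots,m$, we construct a valid labeling $\Lambda_l$ of level $l$ that vanishes on $\Gamma^{m-l}(S)$ and has secret $c$ at $z$. Let $\Lambda_0$ equal $c$ at $z$ and $0$ elsewhere.

To extend $\Lambda_{l-1}$, consider each pair $\{u,v\}$ and each point $w$ that it covers. If both $u$ and $v$ lie in $\Gamma^{m-l}(S)$, then $w\in\Gamma^{m-l+1}(S)$. In that case $\Lambda_{l-1}(w)=0$, and we set both shares to $0$. Otherwise, give the share $\Lambda_{l-1}(w)$ to one member of the pair outside $\Gamma^{m-l}(S)$, and $0$ to the other member. The result $\Lambda_l$ has the required properties.

Adding $\Lambda_m$ preserves the uniform law on valid labelings. It leaves the labels on $S$ unchanged and adds $c$ to the secret at $z$. Since $c$ is arbitrary, (ii) follows. \qed

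\subsection{Proof of Lemma~\ref{lem:same}}
Fix $M\ge2$ and $k\ge1$. From a sample $Y_1,\dots,Y_k$, form a list containing $o$, all points of the pieces $n\le M$, the sample points, and the following \emph{decoded} guesses.

Take any nonempty subset of the sample consisting of records of a single piece $n>M$, with set of locations $S$. Take any positive multiple $l\le n$ of $\lceil n/M\rceil$. If the labels, truncated to level $l$, agree with some valid labeling, Lemma~\ref{lem:shares}(i) determines a guess of level $l-1$ with domain $\Gamma(S)$. Add it to the list. There are at most $M2^k$ decoded guesses, so the size of the list is bounded independently of the sample.

Fix a law $P$ and a competitor $a$, and let $Y_0,\dots,Y_k$ be i.i.d.\ with law $P$. We exhibit a list entry $\hat a$, depending on $a$ and $Y_1,\dots,Y_k$, such that
\begin{equation}\label{eq:list}
\E\,\ell(\hat a,Y_0)\le\E\,\ell(a,Y_0)+\frac3{k+1}+\frac\alpha M.
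\end{equation}
If $a$ is in the list, take $\hat a=a$. By exchangeability, the event that $Y_0=a$ while $a$ is not in the list has probability at most $1/(k+1)$. So it remains to compare $\hat a$ and $a$ at points $y\ne a$.

If $a$ is a record, take $\hat a=o$. Then $\rho(o,y)\le\rho(a,y)$ for all $y\ne a$.

Otherwise, $a$ is a guess of some level $l_0$ in a piece $n>M$. Let $l$ be the largest multiple of $\lceil n/M\rceil$ not exceeding $l_0$. Let $S$ be the set of locations of the sample points matched by $a$. If $l>0$ and $S\ne\emptyset$, let $\hat a$ be the guess decoded from these points and this $l$. It matches every record that $a$ matches and whose location is in $\Gamma(S)$. If $l=0$ or $S=\emptyset$, let $\hat a$ be any guess in the list. We have
\[
\frac{l_0-(l-1)}{2n}\le\frac{\lceil n/M\rceil}{2n}\le\frac1M.
\]
Moreover, $a$ and $\hat a$ are both at distance $\frac12$ from $o$. Hence $\rho(\hat a,y)\le\rho(a,y)+1/M$ for every $y\ne a$, except possibly for records matched by $a$ with location outside $\Gamma(S)$.

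Apply \eqref{eq:two} to the locations of the points among $Y_0,\dots,Y_k$ that $a$ matches. By exchangeability, $Y_0$ is such an exception with probability at most $2/(k+1)$. This proves \eqref{eq:list}.

Finally, output the list entry with least empirical risk on a fresh sample. The list has bounded size, so by Hoeffding's inequality the additional excess risk tends to $0$ as the fresh sample grows, uniformly in $P$. Taking $M$ and $k$ large proves F-SaME. \qed

\subsection{Proof of Theorem~\ref{thm:confined}}
By Lemma~\ref{lem:same} and Theorem~\ref{thm:iid}, $\soliid=\smv$ on $\Y_\xi$. We construct a deterministic sequence in $\smv\setminus\sol(\xi)$.

\emph{The instances.} Set $T_1=0$. At stage $n\ge2$, let $t_1,\dots,t_n$ be the times that Lemma~\ref{lem:times} provides with $Z_n$ and $\zeta_n$. Since $t_j\equiv j\pmod n$, the sets
\[
T_{n-1}+nv+\{t_1,\dots,t_n\},\qquad0\le v<N_n,
\]
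are disjoint. Put $T_n=T_{n-1}+n(N_n-1)+t_n$, and take $N_n$ so large that $nN_n\ge T_n/2$. On each of these sets, present one new instance. At all remaining times, present a fixed instance $x_0$. The gaps between first appearances of instances tend to infinity. So $o(T)$ distinct instances appear by time $T$, and the sequence is in $\smv$.

\emph{The mechanism.} For each new instance $x$ of stage $n$, draw independently a uniform valid labeling $\Lambda_x$ of level $n$ on $Z_n$. Set
\[
g(x,u)=\bigl(\zeta_n(u),\Lambda_x(\zeta_n(u))\bigr),\qquad f(x)=(n,Z_n,\Lambda_x).
\]
At every other point of $\X$, let $g$ and $f$ equal one fixed guess of top level. Then $f$ has loss $2^{-\alpha}\le\frac12$ at the new instances and loss $0$ at $x_0$.

\emph{The loss of the learner.} Fix a rule, and consider the $j$-th visit to a new instance $x$ of stage $n$. Let $z_1,\dots,z_j$ be the locations of the responses at the visits so far. By stationarity, $z_j\notin\Gamma^n(\{z_1,\dots,z_{j-1}\})$ with probability at least $5/6$.

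Condition on a noise path with this property, on the seed, and on all other labelings. The prediction $\hat Y_t$ depends on $\Lambda_x$ only through its values at $z_1,\dots,z_{j-1}$. By Lemma~\ref{lem:shares}(ii), the secret at $z_j$ is uniform on four values and independent of $\hat Y_t$. Now $\rho(\hat Y_t,Y_t)<1$ only if $\hat Y_t$ equals $Y_t$ or is a guess matching $Y_t$. Given $\hat Y_t$ and $z_j$, this is possible for at most one value of the secret. So the conditional expected loss is at least $3/4$.

Each such visit therefore has expected excess loss at least $\frac56\cdot\frac34-\frac12=\frac18$. Visits to $x_0$ have nonnegative excess loss. The expected average excess loss at time $T_n$ is thus at least $1/16$ for every $n\ge2$. By the reverse Fatou lemma and Fubini's theorem, for some fixed choice of the labelings the limit superior is positive with positive probability. \qed

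\subsection{Proof of Corollary~\ref{cor:third}}
(i) Let $G$ be the free group on $d\ge2$ generators, and let $\mu$ be the uniform product measure on $\{-1,1\}^G$. At each step, shift the configuration by a uniformly chosen generator or inverse generator. This chain is reversible for $\mu$.

The Walsh functions indexed by nonempty finite subsets of $G$ form an orthonormal basis of the mean-zero subspace of $L^2(\mu)$. The group permutes them freely, because it is torsion-free. On this subspace, the transition operator is therefore a direct sum of copies of the simple random walk operator on $\ell^2(G)$. Its norm is $\kappa=\sqrt{2d-1}/d<1$ \cite{Kes59}. So the chain is ergodic, and by the Markov property its maximal correlation at lag $s$ is at most $\kappa^s$ \cite{Bra05}.

The chain stays in one orbit. Orbits are countable and $\mu$ has no atoms, so the noise is confined. Take $d$ large and apply Theorem~\ref{thm:confined}.

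(ii) Make this chain lazy. At time $t$ it moves only if an independent Bernoulli variable $b_t$ of mean $2^{-\alpha}$ equals $1$. It is still reversible, ergodic and confined, so $\sol(\xi)\ne\smv$ on $\Y_\xi$.

Let $X_t=x_{\lceil\sqrt t\rceil}$ for distinct points $x_1,x_2,\dots$. The sets $A_k=\{x_j:j\ge k\}$ show that $\Xb\notin\cs$. We claim that predicting $\hat Y_t=Y_{t-1}$ is universally consistent. Fix $g$ and $f$, and write $c_t=\ell(f(X_t),Y_t)$. Whenever $X_t=X_{t-1}$, the triangle inequality and convexity give
\[
\ell(Y_{t-1},Y_t)\le2^{\alpha-1}b_t(c_{t-1}+c_t).
\]
The terms $(b_t-2^{-\alpha})c_{t-1}$ are bounded martingale differences. Given either value of $b_t$, the state $\xi_t$ has law $\mu$. So $b_t$ is independent of $(\xi_s,b_{s+1})_{s\ge t}$, and the terms $(b_t-2^{-\alpha})c_t$ are martingale differences in reversed time.

Apply Azuma's inequality to both sums at each horizon $T$, and then the Borel--Cantelli lemma. Both sums are almost surely $o(T)$. The instance changes at most $\sqrt T$ times, so $\sum_{t\le T}\ell(\hat Y_t,Y_t)\le\sum_{t\le T}c_t+o(T)$. Thus $\Xb\in\sol(\xi)\setminus\cs$, and \eqref{eq:sandwich} completes the proof. \qed

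\subsection{Proof of Theorem~\ref{thm:markov}}
The proof of Theorem~\ref{thm:regular} invokes F-SaME only for competitors $a=f(X_s)$. So it applies relative to any benchmark set, and (i) implies (ii).

\emph{A Markov noise is regular or singular.} This zero--one law is classical, and we include the argument. Let $P$ be the transition kernel. Let $P^q_\perp(z,\cdot)$ be the $\mu$-singular part of $P^q(z,\cdot)$, and let $u_q(z)$ be its mass, so that $s_q=\int u_q\,d\mu$. Since $\mu P=\mu$, the kernel preserves absolute continuity with respect to $\mu$. Hence
\[
u_{q+q'}(z)\le\int u_{q'}(z')\,P^q_\perp(z,dz')\le u_q(z).
\]
So $u_q$ decreases to a limit $u$ satisfying $u(z)\le\int u\,dP^q_\perp(z,\cdot)\le P^qu(z)$. Invariance of $\mu$ gives $u=Pu$ almost everywhere. By ergodicity, $u$ equals a constant $c$ outside a $\mu$-null set. For $\mu$-almost every $z$, the measure $P^q(z,\cdot)$ does not charge that set, so $c\le c\,u_q(z)$. If $c=0$, the noise is regular. If $c>0$, then $u_q=1$ almost everywhere for every $q$, and the noise is singular.

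\emph{A singular noise violates (ii).} Repeat the construction of $\Y_\xi$ with three changes. Take $Z_n$ and $\zeta_n$ from Lemma~\ref{lem:times}(a). Use only the levels $0$ and $1$, with records labeled at level $1$. Put every guess at distance $\frac12$ from the records it matches. Let $\Y_0$ be the set of guesses of level $1$.

For relative F-SaME, use the list containing one fixed guess, the sample points, and the guesses of level $0$ decoded from subsets of the sample. Decoding no longer increases distances. So for every $a\in\Y_0$, the proof of \eqref{eq:list} gives a list entry with excess risk at most $3/(k+1)$. Selection on a fresh sample finishes the argument as before.

The lower bound in the proof of Theorem~\ref{thm:confined} applies with labelings of level $1$ and with $\Gamma$ in place of $\Gamma^n$. Its competitor $f$ takes values in $\Y_0$. It gives a process in $\smv$ that admits no universally consistent rule relative to $\Y_0$. \qed

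\end{document}
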